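# A short proof of the central limit theorem for density estimators of convolutions in weighted $L_1$-norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schick and Wefelmeyer proved that a kernel-type U-statistic estimates the convolution $f*f$ of a density with itself at the root-$n$ rate, with a Gaussian limit in weighted $L_1$-spaces. They assume a submultiplicative weight increasing in $|x|$, a bounded kernel with mean zero, weighted moment conditions on $f$, $f^2$ and the kernel, a bandwidth $b$ with $nb\to\infty$, and enough smoothness of $f*f$ to make the bias negligible. We give a short, self-contained proof under these assumptions. One truncated orthogonal expansion replaces both the central limit theorem in $L_1$ and the compactness argument of the original proof. The only central limit theorem we use is the one in $\mathbb R^m$.

## 1. Introduction

Suppose we observe independent random variables $X_1,\dots,X_n$ with a common density $f$ and want to estimate the density $g=f*f$ of $X_1+X_2$. Choose a density $k$ and a bandwidth $b=b_n>0$, and put $k_b(x)=k(x/b)/b$. The estimator of Frees (1994) is

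$$\hat g(x)=\binom n2^{-1}\sum_{1\le i<j\le n}k_b(x-X_i-X_j),\quad x\in\mathbb R.$$

Saavedra and Cao (2000) work instead with $\hat g_*=\hat f*\hat f$, where $\hat f(x)=n^{-1}\sum_{i=1}^n k_b(x-X_i)$. Both papers obtain the root-$n$ rate at fixed points. Schick and Wefelmeyer (2004) prove a functional central limit theorem in $L_1$ for $\hat g_*$ that covers absolutely continuous $f$. Schick and Wefelmeyer (2007) allow $f$ to be discontinuous and even unbounded. Without weights, their result reads as follows.

**Theorem 1.** *Let $\int(1+|x|)^\alpha(f(x)+f^2(x))\,dx<\infty$ for some $\alpha>1$, let $k$ be bounded with mean zero and finite variance, and let $nb\to\infty$. Assume one of the following, with $0<\gamma\le1$ and a constant $C$.*

1. *$\int|g(x-t)-g(x)|\,dx\le C|t|^\gamma$ for all $t$, with $\gamma>1/2$, and $nb^{2\gamma}\to0$.*
2. *$g$ is absolutely continuous, $g'\in L_1$, and $nb^2=O(1)$.*
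3. *$g$ is absolutely continuous, $g'\in L_1$, $\int|g'(x-t)-g'(x)|\,dx\le C|t|^\gamma$ for all $t$, and $nb^{2+2\gamma}\to0$.*

*Then both $\sqrt n(\hat g-g)$ and $\sqrt n(\hat g_*-g)$ converge in distribution in $L_1$ to a centered Gaussian process with the covariance of $2f(\cdot-X_1)$.*

Their main result, Theorem 5 of their paper, is the version for weighted norms. It appears below as Theorem 2, and our aim is to simplify its proof.

The leading term of $\sqrt n(\hat g-g)$ is $Z_n*k_b$, where $Z_n$ is a standardized sum of the random functions $2f(\cdot-X_i)$. Schick and Wefelmeyer treat it in two stages. They obtain weak convergence of $Z_n$ from the central limit theorem in $L_1(\mu)$; see Ledoux and Talagrand (1991, Theorem 10.10). To remove the smoothing, they pass to tightness, characterize the compact sets of the weighted space by the Fréchet–Kolmogorov theorem, and show that $h*k_b\to h$ uniformly on these sets.

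Giné and Mason (2007) treat the centered estimator for general functions of several observations, in unweighted $L_p$-norms and uniformly in the bandwidth. For their linear term they too refer to the central limit theorem in $L_p$, which for $p\le 2$ they attribute to Vakhania and Jain.

We replace both stages by one step. We write $Z_n=\sum_j a_j\xi_{nj}$ with fixed functions $a_j$ and orthonormal random variables $\xi_{nj}$. The tail of this series is small uniformly in $n$, and smoothing enlarges it by at most a constant factor. In the remaining finite sum, the kernel acts on finitely many fixed functions, and the randomness is that of a vector in $\mathbb R^m$. No Banach space limit theorem, tightness argument or compactness criterion is needed.

Truncating an orthogonal expansion is the classical way to prove the central limit theorem in Hilbert space, and finite-dimensional approximation is standard in Banach spaces; see Ledoux and Talagrand (1991, Chapter 10). What we add is the observation that here the same truncation also disposes of the smoothing. The use of the Hoeffding (1948) decomposition, the weighted Cauchy–Schwarz inequality and the treatment of the degenerate term and the bias follow Schick and Wefelmeyer (2007). We prove these steps again.

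Section 2 contains the main result and its consequences. Section 3 collects elementary facts about shifts. The proof of Theorem 2 consists of Lemmas 1–3.

## 2. The main result

For a positive measurable function $w$, write $\|h\|_w=\int w(x)|h(x)|\,dx$, and let $L_w$ be the corresponding separable Banach space. We consider the following weights.

**Assumption 1.** The measurable function $V:\mathbb R\to(0,\infty)$ has $V(0)=1$, and

$$V(x+y)\le V(x)V(y),\qquad V(sx)\le V(x),\qquad x,y\in\mathbb R,\ |s|\le1.$$

Schick and Wefelmeyer also require continuity at zero, which we do not need. The assumption implies that $V\ge1$ and that $V$ is bounded on bounded sets. It is inherited by

$$W_\alpha(x)=(1+|x|)^\alpha V^2(x),\quad\alpha\ge0.$$

For $w=V$ or $w=W_\alpha$ and $0<b\le1$, substitution and Fubini's theorem give

$$\|h(\cdot-t)\|_w\le w(t)\|h\|_w,\qquad \|h_1*h_2\|_w\le\|h_1\|_w\|h_2\|_w,\qquad \|k_b\|_w\le\|k\|_w. \tag{2.1}$$

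The conditions on the kernel and the density are these.

**(K)** The density $k$ is bounded, $\int tk(t)\,dt=0$, and $\|k\|_{W_2}<\infty$.

**(F)** For some $\alpha>1$, we have $\|f\|_{W_\alpha}+\|f^2\|_{W_\alpha}<\infty$.

Decreasing $\alpha$ if necessary, we take $\alpha\le2$ and write $W=W_\alpha$. Then $f$, $g$ and $k$ belong to $L_W\subset L_V$. With $c=\int(1+|x|)^{-\alpha}dx$, the Cauchy–Schwarz inequality gives $\|h\|_V^2\le c\|h^2\|_W$. Hence every jointly measurable process $Y$ satisfies

$$E\|Y\|_V^2\le c\int W(x)E[Y^2(x)]\,dx. \tag{2.2}$$

Define

$$Z_n(x)=\frac2{\sqrt n}\sum_{i=1}^n\big(f(x-X_i)-g(x)\big),\qquad U_n(x)=\binom n2^{-1}\sum_{1\le i<j\le n}u_x(X_i,X_j),$$

where

$$u_x(y,z)=k_b(x-y-z)-f*k_b(x-y)-f*k_b(x-z)+g*k_b(x).$$

Collecting terms gives the Hoeffding decomposition

$$\sqrt n(\hat g-g)=Z_n*k_b+\sqrt n\,U_n+\sqrt n(g*k_b-g). \tag{2.3}$$

We begin with the middle term.

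**Lemma 1.** *Let Assumption 1, (K) and (F) hold, and let $b\le1$. Then $nE\|U_n\|_V^2=O(1/(nb))$.*

*Proof.* The bounded variable $u_x(X_1,X_2)$ has conditional mean zero given $X_1$, and also given $X_2$. So the summands of $U_n(x)$ are uncorrelated. For the same reason $u_x(X_1,X_2)$ is orthogonal to $k_b(x-X_1-X_2)-u_x(X_1,X_2)$, whence

$$E[u_x^2(X_1,X_2)]\le E[k_b^2(x-X_1-X_2)]\le b^{-1}\|k\|_\infty\,k_b*g(x).$$

By (2.2) and (2.1),

$$nE\|U_n\|_V^2\le\frac{2c\,\|k\|_\infty\|k\|_W\|f\|_W^2}{(n-1)b}.\qquad\square$$

The next lemma is the step in which our proof differs from the original. It uses the fact that $\|h*k_b-h\|_V\to0$ for each fixed $h\in L_V$, which is part of Lemma 3 below.

**Lemma 2.** *Let Assumption 1, (K) and (F) hold, and let $b\to0$. Then $Z_n*k_b$ converges in distribution in $L_V$ to a centered Gaussian process $G$ with the covariance of $2f(\cdot-X_1)$.*

*Proof.* Let $\varphi_1,\varphi_2,\dots$ be an orthonormal basis of the mean zero functions in $L_2(f(y)\,dy)$, and put

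$$\xi_{nj}=\frac1{\sqrt n}\sum_{i=1}^n\varphi_j(X_i).$$

For each $n$, the variables $\xi_{n1},\xi_{n2},\dots$ are orthonormal.

We have $E[f^2(x-X_1)]=f^2*f(x)$ and $\|f^2*f\|_W\le\|f^2\|_W\|f\|_W<\infty$. For almost every $x$, the function $2(f(x-\cdot)-g(x))$ can therefore be expanded in our basis, with coefficients

$$a_j(x)=2E[f(x-X_1)\varphi_j(X_1)].$$

This gives $Z_n(x)=\sum_ja_j(x)\xi_{nj}$ in mean square. By Parseval's identity, $\sum_ja_j^2\le4f^2*f$ almost everywhere. Hence $\sum_j\|a_j^2\|_W$ is finite, each $a_j$ belongs to $L_V$, and

$$r_m^2=c\sum_{j>m}\|a_j^2\|_W\to0\quad\text{as }m\to\infty.$$

Let $\xi_1,\xi_2,\dots$ be independent standard normal variables, and set

$$Z_{nm}=\sum_{j\le m}a_j\xi_{nj},\qquad G_m=\sum_{j\le m}a_j\xi_j.$$

The terms of $G_m$ are orthogonal in $L_2(W(x)\,dx\otimes P)$ and have summable squared norms. So $G_m$ converges in that space to a jointly measurable process $G$. Inequality (2.2) now yields, for all $n$ and $m$,

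$$E\|Z_n-Z_{nm}\|_V^2\le r_m^2,\qquad E\|G-G_m\|_V^2\le r_m^2. \tag{2.4}$$

In particular, $G$ is a centered Gaussian element of $L_V$, being a mean square limit of such elements. For $x$ and $y$ outside a null set, Parseval's identity gives

$$E[G(x)G(y)]=\sum_ja_j(x)a_j(y)=\operatorname{Cov}\big(2f(x-X_1),2f(y-X_1)\big).$$

Now write

$$Z_n*k_b-Z_{nm}=(Z_n-Z_{nm})*k_b+\sum_{j\le m}(a_j*k_b-a_j)\,\xi_{nj}.$$

For $b\le1$, we obtain from (2.1), (2.4) and $E|\xi_{nj}|\le1$ that

$$E\|Z_n*k_b-Z_{nm}\|_V\le\|k\|_V\,r_m+\sum_{j\le m}\|a_j*k_b-a_j\|_V. \tag{2.5}$$

For fixed $m$, the last sum tends to zero by Lemma 3.

Let $\Phi:L_V\to\mathbb R$ be bounded and Lipschitz with constant one. The central limit theorem in $\mathbb R^m$, applied to $(\xi_{n1},\dots,\xi_{nm})$, shows that $E\Phi(Z_{nm})\to E\Phi(G_m)$. Together with (2.4) and (2.5), this gives

$$\limsup_{n\to\infty}\big|E\Phi(Z_n*k_b)-E\Phi(G)\big|\le(1+\|k\|_V)\,r_m.$$

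Letting $m\to\infty$, we see that the left side is zero. On a separable metric space, convergence of the expectations of all bounded Lipschitz functions is equivalent to convergence in distribution (Dudley, 2002, Theorem 11.3.3). $\square$

For the bias we use the smoothness classes of Schick and Wefelmeyer (2007).

**Definition 1.** Let $0<\gamma\le1$, and put $\omega_h(t)=\|h(\cdot-t)-h\|_V$. A function $h$ is *$V$-Hölder with exponent $\gamma$* if $\omega_h(t)\le C|t|^\gamma V(t)$ for some $C$ and all $t$. It is *$V$-smooth* if it is locally absolutely continuous with $h'\in L_V$. It is *$V$-smooth of order $1+\gamma$* if, in addition, $h'$ is $V$-Hölder with exponent $\gamma$.

**Theorem 2.** *Suppose Assumption 1, (K) and (F) hold and $nb\to\infty$. Assume one of the following.*

1. *$g$ is $V$-Hölder with exponent $\gamma>1/2$, and $nb^{2\gamma}\to0$.*
2. *$g$ is $V$-smooth, and $nb^2=O(1)$.*
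3. *$g$ is $V$-smooth of order $1+\gamma$, and $nb^{2+2\gamma}\to0$.*

*Then $\sqrt n(\hat g-g)$ converges in distribution in $L_V$ to a centered Gaussian process with the covariance of $2f(\cdot-X_1)$.*

*Proof.* In each case $b\to0$, and Lemma 3 below gives $\sqrt n\|g*k_b-g\|_V\to0$. By Lemma 1, $\sqrt n\|U_n\|_V\to0$ in probability. The assertion follows from (2.3), Lemma 2 and Slutsky's lemma. $\square$

We add two consequences, which also go back to Schick and Wefelmeyer (2007).

**Remark 1.** Theorem 2 remains true for $\hat g_*$. The kernel $\tilde k=k*k$ satisfies (K) by (2.1), so the theorem applies to the estimator $\tilde g$ obtained from $\hat g$ by replacing $k$ with $\tilde k$. Moreover,

$$n(\hat g_*-\tilde g)=\frac1n\sum_{i=1}^n\tilde k_b(\cdot-2X_i)-\tilde g.$$

For $b\le1$, it follows from (2.1) that

$$nE\|\hat g_*-\tilde g\|_V\le\|k\|_V^2\,E\big[V(2X_1)+V(X_1+X_2)\big]\le2\|k\|_V^2\|f\|_W.$$

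Thus $\sqrt n(\hat g_*-g)$ has the same limit. Taking $V=1$, we obtain Theorem 1.

A density of bounded variation is bounded and agrees almost everywhere with $x\mapsto\mu((-\infty,x])$ for a finite signed measure $\mu$. Boundedness makes the condition on $f^2$ in (F) follow from the one on $f$. Lemma 4 below, case 3 of Theorem 2 and Remark 1 therefore give the following.

**Corollary 1.** *Let Assumption 1 and (K) hold. Let $f$ be of bounded variation, with $\int V\,d|\mu|<\infty$ and $\|f\|_{W_\alpha}<\infty$ for some $\alpha>1$. If $nb\to\infty$ and $nb^4\to0$, then the conclusion of Theorem 2 holds for both $\hat g$ and $\hat g_*$.*

For $V=1$ the condition on $\mu$ is automatic.

## 3. Shifts and smoothing in $L_V$

The first lemma supplies the two deterministic facts used for Theorem 2: convergence of $a_j*k_b$ to $a_j$, and the order of the bias.

**Lemma 3.** *Let Assumption 1 and (K) hold, and let $h\in L_V$. As $b\to0$, the norm $\|h*k_b-h\|_V$ tends to zero. It is $O(b^\gamma)$ if $h$ is $V$-Hölder with exponent $\gamma$, it is $o(b)$ if $h$ is $V$-smooth, and it is $O(b^{1+\gamma})$ if $h$ is $V$-smooth of order $1+\gamma$.*

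*Proof.* Every $q\in L_V$ satisfies

$$\sup_{|s|\le1}\omega_q(st)\le2V(t)\|q\|_V,\qquad\lim_{t\to0}\omega_q(t)=0. \tag{3.1}$$

The bound follows from (2.1). The limit is clear for continuous functions with compact support, since $V$ is locally bounded. These functions are dense in $L_V$, so the bound extends the limit to all $q$.

Let $b\le1$, and let $T$ have density $k$. By (K), $E[(1+|T|)^2V(T)]$ is finite. From $h*k_b(x)=E[h(x-bT)]$ we get

$$\|h*k_b-h\|_V\le E[\omega_h(bT)]. \tag{3.2}$$

If $h$ is $V$-smooth, let $S$ be uniform on $(0,1)$ and independent of $T$. The fundamental theorem of calculus and $E[T]=0$ give, for almost every $x$,

$$h*k_b(x)-h(x)=-b\,E\big[T\big(h'(x-bST)-h'(x)\big)\big].$$

Therefore

$$\|h*k_b-h\|_V\le b\,E\big[|T|\,\omega_{h'}(bST)\big]. \tag{3.3}$$

The expectations in (3.2) and (3.3) tend to zero by (3.1) and dominated convergence. This proves the $o(1)$ and $o(b)$ statements. Under the respective Hölder conditions, the right sides of (3.2) and (3.3) are at most $Cb^\gamma E[|T|^\gamma V(T)]$ and $Cb^{1+\gamma}E[|T|^{1+\gamma}V(T)]$. $\square$

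The last lemma is needed only for Corollary 1.

**Lemma 4.** *Let Assumption 1 hold. Let $f\in L_V$, and suppose $f(x)=\mu((-\infty,x])$ almost everywhere, for a signed measure $\mu$ with $M=\int V\,d|\mu|<\infty$. Then $g$ is $V$-smooth of order 2.*

*Proof.* For almost every $x$, the difference $|f(x-t)-f(x)|$ is at most the $|\mu|$-measure of the interval with endpoints $x-t$ and $x$. A given $y$ lies in this interval for a set of $x$ of length $|t|$, and on that set $V(x)\le V(t)V(y)$. Fubini's theorem thus gives $\omega_f(t)\le M|t|V(t)$.

It also gives $g(x)=\int_{-\infty}^xg'(u)\,du$ with $g'=\int f(\cdot-y)\,d\mu(y)$. By (2.1),

$$\|g'\|_V\le M\|f\|_V,\qquad\omega_{g'}(t)\le M\omega_f(t)\le M^2|t|V(t).\qquad\square$$
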